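# Tracing Lineage through Hashed Fingerprints: When More Hash Functions Help

Claude

*Autonomous unpublished manuscript*

## Abstract

Malware triage systems such as BitShred replace each sample's features by a hashed bitvector. They use one hash function, because more of them distort Jaccard similarity. We ask how long the fingerprints must be for the features of a family's founder to remain detectable in arbitrarily distant descendants.

We study a known complete $d$-ary lineage tree. Samples have about $N$ features, each inherited independently with probability $(1+\delta)/d$, and a fingerprint is a partitioned Bloom filter with $k$ ideal hash functions. For fixed $d,k$ and small $\delta$, we determine the detection threshold up to a constant factor in $\delta$. One hash function needs $\exp(\Theta(1/\delta))$ bits per feature. If $N\ge e^{C/\delta}$, a fixed $k\ge2$ needs $\exp(\Theta((\delta\ln\frac1\delta)^{-1/k}))$ bits per feature, and the best $k$ needs $\Theta(\ln\frac1\delta)$. Our decoder uses a linear number of arithmetic operations, and our lower bounds hold for all decoders.

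**Categories and Subject Descriptors:** E.2 [Data Storage Representations]: Hash-table representations; G.3 [Probability and Statistics]: Stochastic processes

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

Malware is built by modifying earlier malware, so a large collection records the history of its families. BitShred [1] makes such collections manageable by hashing each sample's features into a bitvector called a fingerprint. From the fingerprints it computes similarities, draws lineage trees, and identifies the features that a family shares.

BitShred's fingerprint was designed for the first of these tasks. Its analysis and simulations favor a single hash function over a Bloom filter [2], since additional hash functions increase the error in the Jaccard index. Questions about ancestry make a different demand. A feature of the founder may persist in a vanishing fraction of the descendants, while unrelated features set the same bit in a constant fraction of them.

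We ask how much hashing a family's ancestry can survive, and whether one hash function remains the right choice. We answer both questions for features that are inherited just often enough to avoid certain extinction.

**Contributions.** In a standard gain-and-loss model, we locate the threshold at which all information about the founder disappears, for each fixed number of hash functions (Theorem 1). We also find the optimal order of the number of bits per feature when the number of hash functions is free (Theorem 2). For sufficiently large feature sets, the cost falls from exponential to logarithmic in $1/\delta$, where $\delta$ is the distance from the extinction threshold.

## 2. THE CORE IDEA, MATCHING TRACES, AND THE RELATION TO PREVIOUS APPROACHES

### 2.1 Feature Hashing & Lineage

Every sample has $d\ge2$ children. A child inherits each feature of its parent independently with probability
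$$\theta=(1+\delta)/d.$$
It also gains a Poisson number of new features with mean $\nu=(1-\theta)N$, so the stationary mean number of features is $N$. This is a discrete-time stochastic Dollo model [3].

A fingerprint consists of $k$ arrays of $w$ bits and has length $m=kw$. Every new feature receives an independent uniform *code* $z\in[w]^k$, and sets bit $z_i$ of array $i$ in each sample that carries it. BitShred is the case $k=1$.

The founder carries a finite multiset $F$ of codes. Let $\mu_n^F$ be the joint law of the $d^n$ fingerprints in generation $n$. The family is **traceable** if
$$\liminf_{n\to\infty}\ d_{TV}\big(\mu_n^{\emptyset},\mu_n^{\{z\}}\big)>0,$$
and **untraceable** if this distance tends to zero. The choice of $z$ is immaterial.

Adding the same features to two founders cannot increase the distance. By the triangle inequality, an untraceable family therefore has $d_{TV}(\mu_n^F,\mu_n^{F'})\to0$ for all $F,F'$. Without hashing, every $\delta>0$ permits detection, because a feature survives forever with positive probability.

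### 2.2 Why a Second Hash Function Helps

This subsection is heuristic. Let $\lambda=N/w$ be the load per bit, and let $L=\ln(1/\lambda)$. The *trace* of a feature is the set of observed samples that carry it. The tree spanned by a trace $A$ has on the order of $|A|/j$ edges at height $j$, up to height $1/\delta$. Each scale thus contributes equally to the description of $A$, and searching for an unknown trace costs about $\ln(1/\delta)$ units of evidence per leaf.

A subtree whose height is a small multiple of $L$ usually contains no collision. Inside it, a true feature draws the same pattern in all $k$ arrays, whereas unrelated features draw independent patterns. Each array thereby certifies the scales below $L$, for a total of about $k\ln L$ units per leaf.

Balancing evidence against cost suggests the threshold $L^k\approx1/\delta$. A decoder can also discard branches that cost more than they contribute. For $k\ge2$, this moves the threshold to $L^k\ln L\approx1/\delta$.

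### 2.3 Related Approaches

**Reconstruction on trees.** Mossel [4] proved that the root can be reconstructed whenever $d\theta>1$, provided the channel is a sufficiently asymmetric binary channel or a Potts channel with enough states. Mossel, Roch and Sly [5] applied his diluted-tree estimator to phylogenies, and our AMPLIFY step is that estimator. Gu and Polyanskiy [6] bound the information contraction of the $q$-state Potts channel by $\theta^{1+(1+o(1))/\ln q}$, so reconstruction there requires $\ln q=\Omega(1/\delta)$.

Our case $k=1$ is the analogue of these results, and we include it as a baseline. The new results concern $k\ge2$, where each array can be untraceable on its own while the arrays together are traceable. We know of no earlier threshold for this problem.

**The Derrida–Retaux recursion.** Both of our bounds reduce to recursions of the type studied by Derrida and Retaux [7]. Hu, Mallein and Pain [8] solve a continuous-time version using mixtures of an exponential law and an atom at zero. We use the same family as an approximate solution on a near-critical tree.

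### 2.4 Scope and Rest of Paper

The decoder knows the tree and the model parameters. Hashing is fully random, and there is no adversary. Section 3 describes the decoder and states the results, and Section 4 compares fingerprint lengths. Proofs are in the Appendix.

## 3. DECODER OVERVIEW

The decoder is given a code $z$. Put $a=\ln(1/\theta)$ and $n_0=\lfloor1/(2\delta)\rfloor$. Write $x_+=\max(x,0)$ and $\ln_+x=\ln\max(x,1)$.

A *block* is a vertex $h$ generations above the observed samples, which we call leaves. For a block $b$, let $Y_i(b)$ be the set of its leaves in which bit $z_i$ of array $i$ is set. For a nonempty set $A$ of its leaves, consider the tree spanned by $b$ and $A$. Let $\ell(A)$ be its number of edges and $u(A)$ its number of vertices with exactly one child. Set $\ell(\emptyset)=0$.

- **MATCH: block → evidence.** If $Y_1(b)=\dots=Y_k(b)=A\ne\emptyset$, output $e_b=d^{(k-1)u(A)}$. Otherwise output $e_b=0$.

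- **POOL: evidence → flags.** Give block $b$ the score $X_b=\ln_+(\delta^2e_b)$. Above the blocks, compute $X_v=\sum_{c\text{ child of }v}(X_c-a)_+$. Flag a vertex of height $n_0$ if its score is at least a suitable constant times $1/\delta$.

- **AMPLIFY: flags → decision.** Move up $\Theta(1/\delta)$ generations at a time. Flag a vertex if at least two of its descendants were flagged in the previous round. Accept if the founder is flagged.

For $k=1$, we run AMPLIFY directly on the observed bits. The decoder uses $O(kd^n)$ arithmetic operations.

Define
$$L=\ln\frac wN,\qquad \bar L=\max(L,e),\qquad L_*=\ln\frac{w^k}{N},\qquad \Lambda=\min\{\bar L^k\ln\bar L,\ L_*\}.$$
Here $L$ measures the rarity of collisions in one bit, and $L_*$ the rarity of collisions in the whole code.

**Theorem 1.** *Fix $d\ge2$ and $k\ge1$. There are $c,C,\delta_0>0$ such that, for all $0<\delta<\delta_0$, $N>0$ and $w\ge1$, the family is traceable if $\Lambda\ge C/\delta$ and untraceable if $\Lambda\le c/\delta$.*

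**Theorem 2.** *Fix $d\ge2$. There are $c,C,\delta_0>0$ such that the following hold for $0<\delta<\delta_0$.*

*(a) For all $k,w,N$, the family is untraceable if $m\le cN\ln(1/\delta)$.*

*(b) The family is traceable if $k=\lceil C\ln(1/\delta)\rceil$, $w=\lceil8dN\rceil$ and $N\ge e^{C/\delta}$.*

The positive results also cover founders with many features. Call a feature *conflicting* if its code agrees with $z$ in at least $\min(2,k)$ coordinates. A sample is *clear* if it has no conflicting feature. It is *marked* if it has a feature with code $z$ and at most $k$ other features that set a bit of $z$.

For all large $n$, the decoder accepts a clear founder with probability at most $e^{-1/\delta}$ and a marked founder with probability $\Omega(\delta)$. This gap has the best possible order, since the feature itself survives with probability $O(\delta)$.

## 4. EVALUATION

Our evaluation is analytical. Table 1 follows from the theorems and the identity $L_*=kL+(k-1)\ln N$.

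| Hash functions | Bits per feature needed for traceability | Range of $N$ |
|---|---|---|
| $k=1$ | $\exp(\Theta(1/\delta))$ | $N\ge1$ |
| fixed $k\ge2$ | $\exp\big(\Theta((\delta\ln\frac1\delta)^{-1/k})\big)$ | $N\ge e^{C/\delta}$ |
| best $k$ | $\Theta(\ln\frac1\delta)$ | $N\ge e^{C/\delta}$ |

**Table 1:** The least $m/N$, for fixed $d$ and $\delta\to0$.

Some restriction on $N$ is necessary in the second row. If $k$ is fixed, $N\ge1$ and $\ln N=o(1/\delta)$, then collisions of whole codes force $L=\Omega(1/\delta)$.

## 5. RELATED WORK

Lee [9] studies reconstruction from noisy leaves throughout $d\theta>1$, for Potts models whose alphabet grows. Alsmeyer, Hu and Mallein [10] analyze the Derrida–Retaux model with geometric offspring. Our approximation in Lemma 3 likewise relies on geometric sums. The first step of Lemma 2 is a fractional-moment contraction of the kind used for hierarchical pinning models [11]. Apart from textbook facts, the only result we import is a rate in Yaglom's theorem due to Peköz and Röllin [12].

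## 6. CONCLUSION

A fingerprint tuned for pairwise similarity can erase all information about a family's founder. In our model, near the extinction threshold and with large feature sets, several hash functions preserve that information with far fewer bits than one does. Sharp constants and the case of an unknown tree remain open.

# APPENDIX

Throughout, $\delta$ is sufficiently small. In particular, $1-\theta\ge1/3$ and $a\ge0.6$. Constants may change from line to line. They depend only on $d$, except in Lemma 3 and the two parts of the proof of Theorem 1, where they may also depend on $k$.

Put $s=(d-1)/(2d)$. Let $W_1$ denote Wasserstein distance. Let $\mathcal E(p,M)$ be the law that is zero with probability $1-p$ and otherwise exponential with mean $M/p$. Its mean is $M$.

## A. BRANCHING ESTIMATES

Follow one feature from a vertex. The number $Z_j$ of carriers after $j$ generations is a Galton–Watson process with $\mathrm{Bin}(d,\theta)$ offspring. The probability $\rho_j=\Pr[Z_j>0]$ is nonincreasing and satisfies
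$$\rho_{j+1}=1-(1-\theta\rho_j)^d\le(1+\delta)\rho_j-\theta^2\rho_j^2.$$
Together with the usual moment formulas, this gives
$$\rho_j\le C\max\Big\{\delta,\frac1{j+1}\Big\},\qquad EZ_j=(1+\delta)^j,\qquad EZ_j^2\le \frac C\delta(EZ_j)^2. \tag{1}$$
We use the Paley–Zygmund inequality for $U\ge0$ in the form
$$\Pr\Big[U\ge\frac{EU}{2\Pr[U>0]}\Big]\ge\frac{(EU)^2}{4EU^2}. \tag{2}$$

Let $A$ be the trace after $h$ generations, $\pi$ its law, and $\ell=\ell(A)$. Let $S_j$ count the vertices of height $j$ in the spanned tree. Then $\ell=\sum_{j<h}S_j$ and $ES_j=(1+\delta)^{h-j}\rho_j$. Hence $E\ell=O(\ln h)$ for $2\le h\le1/\delta$.

**Lemma 1.** *Let $4\le h\le\delta^{-1/2}$.*

*(a) If $A\ne\emptyset$, then $a\ell\le\ln\frac1{\pi(A)}\le C\ell$. Moreover, $E[\ln\frac1{\pi(A)}-a\ell;\ A\neq\emptyset]=O(1)$.*

*(b) $Ee^{\xi\ell}\le1+1/h$ for $\xi=c/(h\ln h)$.*

*(c) $W_1\big(\ell,\ \mathcal E(\frac1{sh},\frac{\ln h}s)\big)=O(1)$.*

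*Proof.* (a) The probability $\pi(A)$ equals $\theta^\ell$ times one factor $1-\theta\rho_j$ for each vertex of height $j$ that lies outside the spanned tree and has its parent inside. These factors contribute at most $C\sum_{j<h}S_{j+1}\rho_j$ to $\ln(1/\pi(A))$. This is at most $C\ell$, and its mean is $O(\sum_{j<h}\rho_j^2)=O(1)$.

(b) Let $y_j=Ee^{\xi\ell}-1$ for the trace after $j$ generations. Then $y_0=0$ and
$$y_{j+1}=\big(1+\theta[e^\xi y_j+(e^\xi-1)\rho_j]\big)^d-1.$$
While $y_j\le1/h$, this is at most $(1+C/h)(y_j+2\xi\rho_j)$. For small $c$, induction gives $y_j\le C\xi\ln h\le1/h$ for all $j\le h$.

(c) Couple the process monotonically with the critical process, which has $\theta=1/d$. Each additional leaf adds at most $h$ edges. The two lengths therefore differ in mean by at most $h((1+\delta)^h-1)=O(1)$, and we may assume $\delta=0$.

Now $1/\rho_{j+1}=1/\rho_j+s+O(\rho_j)$. Thus $1/\rho_j=sj+O(\ln(j+2))$ and $\sum_{j<h}\rho_j=(\ln h)/s+O(1)$.

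Condition on the $Z_{h-j}$ carriers at height $j$. Then $S_j-\rho_j|A|$ is a sum of $Z_{h-j}$ independent copies of $\mathbf 1\{Z_j>0\}-\rho_jZ_j$. Each copy has mean zero and variance $O(1/(j+1))$, because $EZ_j^2=1+2sj$. Cauchy–Schwarz gives $E\sqrt{Z_{h-j}}\le\sqrt{\rho_{h-j}}$, so
$$E\big|S_j-\rho_j|A|\big|\le \frac{C}{\sqrt{(j+1)(h-j)}}.$$
Summing over $j<h$ yields $E\big|\ell-|A|(\ln h)/s\big|=O(1)$.

Peköz and Röllin [12] show that, for a critical Galton–Watson process with offspring variance $\sigma^2>0$ and finite third moment, the law of $2Z_h/(\sigma^2h)$ given $Z_h>0$ is within $O(\ln h/h)$ of the unit exponential in $W_1$. Here $\sigma^2=2s$. With our estimate of $\rho_h$, this gives $W_1(|A|,\mathcal E(\frac1{sh},1))=O(\ln h/h)$. Multiplying by $(\ln h)/s$ proves (c). ∎

## B. THE SCORE RECURSION

Let $g(x)=\ln(1-\theta+\theta e^x)$. For $\varphi=g$ or $\varphi(x)=(x-a)_+$, consider nonnegative variables satisfying
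$$X_{j+1}\overset{\text{law}}=\sum_{i=1}^{\mathrm{Bin}(d,\theta)}\varphi\big(X_j^{(i)}\big), \tag{3}$$
where the count and the copies $X_j^{(i)}$ of $X_j$ are independent. Both choices of $\varphi$ are 1-Lipschitz and satisfy $0\le\varphi(x)\le x$. One step therefore multiplies $W_1$ distances and means by at most $1+\delta$.

Put $\gamma=4\delta/a$ and
$$x_j=EX_j,\qquad V_j=\gamma^{-2}E[e^{\gamma X_j}-1-\gamma X_j],\qquad D_j=Ee^{\gamma X_j}-1=\gamma(x_j+\gamma V_j).$$
For $y=Ee^{\gamma\varphi(X_j)}-1\le1/2$, we have $D_{j+1}=(1+\theta y)^d-1\le(1+\delta)y+2y^2$. Subtracting $\gamma x_{j+1}=\gamma(1+\delta)E\varphi(X_j)$ gives
$$V_{j+1}\le(1+\delta)V_j+2(x_j+\gamma V_j)^2\qquad\text{whenever }D_j\le1/2. \tag{4}$$

**Lemma 2.** *Let $\varphi=g$. There is a constant $C_1$ such that, if $(x_j+V_j)e^{C_1x_j}\le1/(C_1\delta)$ for some $j$, then $x_n\to0$.*

*Proof.* Comparing derivatives shows that $(1-\theta+\theta r)^\gamma-1\le\theta^\gamma(r^\gamma-1)$ for $r\ge1$. Since $d\theta^{1+\gamma}\le1-2\delta$, we obtain $D_{j+1}\le e^{(1-2\delta)D_j}-1$. This is at most $(1-\delta)D_j$ if $D_j\le\delta$. It therefore suffices to reach a time at which both $x_j$ and $\gamma V_j$ are at most $1/20$.

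Renumber so that the hypothesis holds at time zero, and put $r_j=x_j+2V_j\ge E[X_j(1+X_j)]$. We have
$$x-g(x)\ge(1-\theta)(1-e^{-x})\ge \frac{x}{3(1+x)}.$$
Cauchy–Schwarz then gives $x_{j+1}\le(1+\delta)(x_j-x_j^2/(3r_j))$. While $x_j>1/20\ge\gamma r_j$, inequality (4) also gives $r_{j+1}\le(1+\delta)r_j+16x_j^2$.

Let a tilde denote division by $(1+\delta)^j$. During these steps, for $j\le1/\delta$,
$$\tilde x_{j+1}\le\tilde x_j-\frac{\tilde x_j^2}{3\tilde r_j},\qquad \tilde r_{j+1}\le\tilde r_j+48\tilde x_j^2.$$
Hence $\ln\tilde r_j+144\tilde x_j$ is nonincreasing, and $\tilde r_j\le r_*:=r_0e^{144x_0}$. For large $C_1$, this keeps $\gamma r_j\le1/20$ up to and including the first time that $x_j\le1/20$.

Until that time, $1/\tilde x_j$ grows by at least $1/(3r_*)$ per step, so $x_j\le9r_*/j$. For large $C_1$, the time arrives by step $\lfloor1/\delta\rfloor$. ∎

**Lemma 3.** *Fix $k\ge2$. Let $\ln(1/\delta)\le h\le\delta^{-1/2}$ and $\tau=h^k\ln h$. Start (3) at time $h$, with either $\varphi$, from a variable satisfying $E|X_h-(k-1)a\ell|=O(1)$.*

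*(a) For $h\le j\le n_0$, we have $x_j=O(1+\ln_+(\tau/j))$.*

*(b) There is $c_0>0$ such that, for every $K$, there is $K'$ for which $\tau\ge K'/\delta$ implies $\Pr[X_{n_0}\ge K/\delta]\ge c_0\delta$.*

*Proof.* We approximate $X_j$ by $\mathcal E(p_j,M_j)$. Put $\alpha=a/s$, $p_h=1/(sh)$ and $M_h=(k-1)\alpha\ln h$. By Lemma 1(c), the initial $W_1$ error is $O(1)$. Define the next parameters by
$$q=(1+\delta)pe^{-ap/M},\qquad p'=q(1-sq),\qquad M'=(1+\delta)Me^{-ap/M}.$$
Stop at time $n_0$ or at the first time that $M_j<1$, whichever is earlier.

Before stopping, $(1+\delta)/p'-1/p$ lies between two positive constants. Up to and including the stopping time, we therefore have $p_j=\Theta(1/j)$ and $1/2\le M_j\le eM_h$.

*Approximation error.* Let $X\sim\mathcal E(p,M)$. Since $|g(x)-(x-a)_+|\le e^{-|x-a|}$, replacing $g(X)$ by $(X-a)_+$ costs at most $2p^2/M$ in mean. After this replacement, the sum in (3) consists of $J\sim\mathrm{Bin}(d,q/d)$ independent exponentials of mean $M/p$.

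Define $J'$ by $\Pr[J'\ge i]=p'(sq)^{i-1}$ for $i\ge1$. A sum of $J'$ such exponentials has law exactly $\mathcal E(p',M')$. Also,
$$\Pr[J\ge1]=q-sq^2+O(q^3),\qquad \Pr[J\ge2]=sq^2+O(q^3),$$
and the remaining tail probabilities of $J$ and $J'$ sum to $O(q^3)$. Thus $W_1(J,J')=O(p^3)$, and one step adds error $O(p^2(M+1/M))$.

Later steps multiply each error by at most $e$. The total error up to stopping is therefore $O(1)+O(\ln h\sum_{j\ge h}j^{-2})=O(1)$.

*An almost conserved quantity.* For $M\ge1$,
$$M'-M=\delta M-ap+O(\delta p+p^2),\qquad \ln\frac{M'}{p'}-\ln\frac Mp=sp+O(\delta p+p^2).$$
Consequently, $M+\alpha\ln(M/p)$ changes by $\delta M+O(\delta p+p^2)$ per step. Its initial value is $\alpha\ln\tau+O(1)$. Summing and using $p_j=\Theta(1/j)$ gives
$$M_j+\alpha\ln M_j=\alpha\ln(\tau/j)+\delta\sum_{h\le i<j}M_i+O(1).$$
Since $M'\ge M-ap$, we have $M_i\le M_j+C\ln(j/i)+C$ for $i<j$. As $\delta j\le1/2$, the term $\delta\sum M_i$ lies between $0$ and $M_j/2+C$. Up to and including the stopping time, it follows that
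$$c\ln_+(\tau/j)-C\le M_j\le C(1+\ln_+(\tau/j)). \tag{5}$$

This proves (a) up to stopping. If we stop before $n_0$, then $x_j=O(1)$ at that time, and the mean grows by at most a factor $e$ until $n_0$.

For (b), we may assume that $K$ is large. If $K'$ is large, (5) rules out early stopping and makes $M=M_{n_0}$ as large as we wish. With $p=p_{n_0}=\Theta(\delta)$, the $W_1$ bound and Markov's inequality give
$$\Pr[X_{n_0}\ge K/\delta]\ge p\,e^{-2Kp/(\delta M)}-C\delta/K\ge p/2.\qquad∎$$

## C. PROOF OF THEOREM 1

### C.1 Untraceability

Fix $h\ge0$ and let $A\sim\pi$. Given $A\ne\emptyset$, let $T\sim1+\mathrm{Poisson}(\nu\pi(A))$ and put
$$\omega=1+\frac T\nu\Big(1+\frac{w-1}T\Big)^k.$$
Put $\omega=1$ if $A=\emptyset$.

**Lemma 4.** *Let $X_h$ be a function of $(A,T)$ with $e^{X_h}\ge\omega$, or a function of $A$ with $e^{X_h}\ge E[\omega\mid A]$. If (3) with $\varphi=g$ gives $x_n\to0$, then the family is untraceable.*

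*Proof.* Let $n>h$. We help the observer in two ways.

First, delete all features except the founder's and those born at blocks. The deleted features are independent of the rest, so the observer can simulate them.

Second, for each block and each nonempty set $A$ of its leaves, reveal how many remaining features with trace exactly $A$ in that block set each of the $m$ bits. These counts determine the fingerprints after deletion.

With an empty founder, the data for different blocks and different sets $A$ are independent. The number $T_A$ of features with trace $A$ is $\mathrm{Poisson}(\nu\pi(A))$. Given $T_A$, the $k$ histograms are independent multinomials. Let $n_{A,i}$ be the count at bit $z_i$. Adding a feature with code $z$ and trace $A$ has likelihood ratio
$$R_A=\frac{T_A}{\nu\pi(A)}\prod_{i=1}^k\frac{w\,n_{A,i}}{T_A},$$
interpreted as zero if $T_A=0$. The likelihood ratio for the presence of the founder's feature at a block is therefore $R=\pi(\emptyset)+\sum_{A\ne\emptyset}\pi(A)R_A$.

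Suppose the feature is present with trace $A$. Then $ER_{A'}=1$ for every nonempty $A'\ne A$. If $A\ne\emptyset$, then $T_A$ has the law of $T$, and $n_{A,i}\sim1+\mathrm{Bin}(T_A-1,1/w)$ independently given $T_A$. Identifying $T$ with $T_A$, we get $E[R\mid A,T]\le\omega$.

Above the blocks, likelihood ratios satisfy $R_v=\prod_c(1-\theta+\theta R_c)$. Take the founder $\{z\}$. Condition on the carriers of its feature down to the blocks, and on the arguments of $X_h$ in each block reached. The block ratios remain independent, and those of unreached blocks have mean one.

By induction up the tree, the conditional mean of the root ratio is at most $e^{X_n}$, where $X_n$ has the law given by (3). Jensen's inequality bounds the relative entropy between the two observation laws by $x_n$. Pinsker's inequality completes the proof. ∎

Suppose now that $\Lambda\le\varepsilon/\delta$ for a small constant $\varepsilon$. The implied constants below do not depend on $\varepsilon$.

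**Case 1: $L_*\le\varepsilon/\delta$.** This covers $k=1$, where $\Lambda=L_*$. A single array with one bit for each of the $w^k$ codes determines the fingerprint, so it suffices to treat that scheme. For it, $E[\omega\mid A]\le2+3e^{L_*}$.

Take $h=\lceil\varepsilon/\delta\rceil$ and $X_h=2h\mathbf 1\{A\ne\emptyset\}$. By (1), $x_h=O(1)$ and $V_h=O(h)$. Lemmas 2 and 4 apply when $\varepsilon$ is small.

**Case 2: $k\ge2$ and $\bar L^k\ln\bar L\le\varepsilon/\delta$.** Let $h$ be the least positive integer with $\tau=h^k\ln h\ge\varepsilon/\delta$. Then $L\le h$, $\tau\le2\varepsilon/\delta$, and $h$ is in the range of Lemma 3.

The inequality $T^{-r}\le r!/(T(T+1)\cdots(T+r-1))$ implies $E[T^{-r}\mid A]\le r!(\nu\pi(A))^{-r}$. Using this with $r=k-1$, together with $1/\nu\le w/\nu\le3e^h$, we obtain for $A\ne\emptyset$
$$E[\omega\mid A]\le1+\frac{2^k}\nu E[T+w^kT^{1-k}\mid A]\le Ce^{kh}\pi(A)^{1-k}.$$
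We may therefore take
$$X_h=\mathbf 1\{A\ne\emptyset\}\Big(Ch+(k-1)\ln\frac1{\pi(A)}\Big).$$
By (1) and Lemma 1(a), this variable satisfies the hypothesis of Lemma 3.

Also $X_h\le C\ell$, since $\ell\ge h$ when $A\ne\emptyset$. As $\gamma=o(\xi)$, Lemma 1(b) gives
$$V_h\le C\xi^{-2}E[e^{\xi\ell}-1]=O(h\ln^2h)=O(\tau).$$

Lemma 3(a) gives $\sum_{h\le j\le\tau}x_j^2=O(\tau)$ and $\gamma x_j=o(1)$. While $\gamma V_j\le1$, inequality (4) yields $V_{j+1}\le(1+C\delta)V_j+4x_j^2$. For small $\varepsilon$, induction gives $V_j=O(\tau)$ and $\gamma V_j\le1$ for all $h\le j\le\tau$.

At time $j=\lfloor\tau\rfloor$, we thus have $x_j=O(1)$ and $V_j=O(\varepsilon/\delta)$. Lemmas 2 and 4 apply again.

### C.2 Traceability

Let $\chi$ be $N$ times the probability that a uniform code is conflicting. Thus $\chi=\lambda$ for $k=1$, and $\chi\le k^2N/w^2$ for $k\ge2$.

At a marked vertex, fix a feature $f$ with code $z$. Consider a descendant $t$ generations below. Even conditionally on the entire history of $f$,
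$$E[\text{number of its other features that set a bit of }z]\le k(\theta^t+\lambda). \tag{6}$$

A *$(c_0,K)$-test* flags a vertex using the fingerprints a fixed number of generations below it. It must flag every clear vertex with probability at most $e^{-K/\delta}$, and every marked vertex with probability at least $c_0\delta$.

**Lemma 5.** *For every $c_0>0$ there is $K$, independent of $k$, such that the family is traceable if a $(c_0,K)$-test exists, $\lambda\le1/8$ and $\chi\le e^{-K/\delta}$.*

*Proof.* Put $t_0=\lceil B/\delta\rceil$ for a large constant $B$, and put $K=7B\ln d$. Run AMPLIFY with step lengths $t\in[t_0,2t_0]$. Such steps reach every sufficiently large depth.

We show by induction that clear vertices are flagged with probability at most $\eta=d^{-4t_0}/2$. Below a clear vertex, some descendant at distance $t$ fails to be clear with probability at most $d^t\chi$. Given the features of these descendants, their flags are independent. The new flag probability is therefore at most $d^t\chi+d^{2t}\eta^2\le\eta$.

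Below a marked vertex, (1) and (2) show that $f$ reaches at least $ce^{B/2}/\delta$ descendants at distance $t$ with probability at least $c_1\delta$. Here $c,c_1$ do not depend on $B$. By (6), each of these carriers fails to be marked with probability at most $1/4$. With conditional probability at least $1/2$, at least half of them are marked.

Put $c_2=\min(c_0,c_1/4)$, and suppose marked descendants are flagged with probability at least $c_2\delta$. For large $B$, at least two are then flagged with conditional probability at least $1/2$. The new flag probability is at least $c_1\delta/4\ge c_2\delta$.

Both bounds persist at every step, and $\eta\le e^{-1/\delta}<c_2\delta$. ∎

For $k=1$, the observed bit is itself a test, and Lemma 5 finishes the proof. Assume from now on that $k\ge2$.

Call a nonnegative evidence function $e(Y_1,\dots,Y_k)$ *valid* if, for every input, its mean is at most one after an independent uniform automorphism of the block's subtree is applied to each $Y_i$.

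**Lemma 6.** *With valid evidence, the POOL score of a clear vertex of height $n_0$ satisfies $\Pr[X\ge y]\le2e^{-y}+2d^{n_0}\chi$.*

*Proof.* A conflicting feature is born within the next $n_0$ generations with probability at most $2d^{n_0}\chi$. Condition on there being none. The $k$ observed bit patterns are then generated by disjoint, independent collections of features, and the law of each is invariant under tree automorphisms.

We may therefore apply an independent uniform automorphism to every $Y_i(b)$ without changing the joint law. Condition on the patterns before this randomization. The block scores are now independent, with $Ee^{X_b}-1\le\delta^2$.

Since $e^{(x-a)_+}-1\le\theta(e^x-1)$, a bound $r\le\delta/2$ on $Ee^X-1$ at one level gives the bound $(1+\theta r)^d-1\le(1+2\delta)r$ at the next. At height $n_0$ the bound is at most $e\delta^2$. Markov's inequality proves the claim. ∎

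MATCH is valid. The orbit of a nonempty $A$ has at least $d^{u(A)}$ elements, since each vertex with one child can place that child in $d$ positions. The $k$ randomized patterns can agree only if they lie in the same orbit, and they then agree with probability at most $d^{-(k-1)u(A)}$.

Take $c_0$ from Lemma 3, and take $K$ from Lemma 5 applied to $c_0/2$. Use the POOL threshold $(K+1)/\delta$. Take $K'$ from Lemma 3(b) applied to $K+1$, and let $h$ be the least positive integer with $h^k\ln h\ge K'/\delta$. Then $\delta^{-1/(k+1)}\le h\le\delta^{-1/2}$ for small $\delta$.

If $\Lambda\ge C/\delta$ with $C$ large, then $L\ge2h\ln d$. Moreover, $L_*\le(k-1)\ln(w^2/N)$, so $\chi\le k^2e^{-C/((k-1)\delta)}$. The conditions on $\lambda$ and $\chi$ in Lemma 5 hold, and Lemma 6 gives the required bound for clear vertices.

At a marked vertex, let $X^*$ be the score that $f$ alone would produce. It follows (3) with $\varphi(x)=(x-a)_+$, starting from
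$$X_h^*=\mathbf 1\{A\ne\emptyset\}\big((k-1)u(A)\ln d-2\ln(1/\delta)\big)_+.$$
We have $\ell-2|A|\le u(A)\le\ell$, $\ln d=a+O(\delta)$ and $\rho_h\ln(1/\delta)=O(1)$. Hence Lemma 3 applies, and $X^*\ge(K+1)/\delta$ with probability at least $c_0\delta$.

The actual score is at least $X^*$ unless, in some block reached by $f$, another feature sets a bit of $z$ at a leaf. By (6), this has probability at most
$$(1+\delta)^{n_0}d^hk(\theta^{n_0}+\lambda)=o(\delta).$$
POOL is therefore a $(c_0/2,K)$-test. Lemma 5 completes the proof of Theorem 1. ∎

## D. PROOF OF THEOREM 2

**(a)** Apply Lemma 4 with $h=0$, so that $T\sim1+\mathrm{Poisson}(\nu)$. Since $(1+(w-1)/T)^k\le e^{m/T}$, we may take
$$X_0=T/\nu+m/T.$$
Put $\beta=\max(1,m/\nu)$ and $t=1/(8\beta)$. Using $t/\nu\le1/8$ and $\Pr[T<\nu/2]\le e^{-\nu/8}$, we get
$$Ee^{tT/\nu}=\exp\big(t/\nu+\nu(e^{t/\nu}-1)\big)\le e^{3/8},$$
$$Ee^{tm/T}\le e^{2tm/\nu}+e^{tm-\nu/8}\le e^{1/4}+1.$$
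By Cauchy–Schwarz, $Ee^{X_0/(16\beta)}\le2$.

If $m\le cN\ln(1/\delta)$, then $\beta\le\max(1,3c\ln(1/\delta))$, so $\gamma\le1/(16\beta)$. Hence $x_0=O(\beta)$ and $V_0=O(\beta^2)$, uniformly in $k,w,N$. For small $c$, Lemmas 2 and 4 show that the family is untraceable.

**(b)** Take $h=1$ and replace MATCH by
$$e_b=\frac1d\sum_{x\in\bigcap_iY_i(b)}\ \prod_{i=1}^k\frac d{|Y_i(b)|}.$$
This evidence is valid, because a fixed leaf belongs to a uniformly permuted $Y_i(b)$ with probability $|Y_i(b)|/d$.

Consider a marked vertex of height $n_0$. Let $U$ count the blocks in which $f$ reaches exactly one leaf. By (1), $EU\ge c$, $EU^2\le C/\delta$ and $\Pr[U>0]\le C\delta$. The length $\ell$ of the tree spanned by the whole trace of $f$ has mean $O(\ln(1/\delta))$. By (2) and Markov's inequality, there are constants $c_3,C_3>0$ such that, with probability at least $c_3\delta$,
$$U\ge c_3/\delta\qquad\text{and}\qquad\ell\le C_3\ln(1/\delta)/\delta.$$

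For each of these $U$ blocks, let $r_b$ count the indices $i$ for which another feature sets bit $z_i$ at some leaf of $b$. Then $e_b\ge d^{k-r_b-1}$. Since $\lambda\le1/(8d)$, inequality (6) gives $Er_b\le k/4$, conditionally on the history of $f$. With conditional probability at least $1/2$, we therefore have $\sum_br_b\le kU/2$.

POOL subtracts at most $a$ for each edge leading to these blocks. With probability at least $c_3\delta/2$, both bounds on $U$ and $\ell$ hold and the score is at least
$$U\Big(\big(\tfrac k2-1\big)\ln d-2\ln\tfrac1\delta\Big)-a\ell.$$

Take $K$ from Lemma 5 applied to $c_3/2$. If $k=\lceil C\ln(1/\delta)\rceil$ with $C$ large, this score exceeds the threshold $(K+1)/\delta$. Finally, $\chi\le k^2/N\le k^2e^{-C/\delta}$, so Lemma 6 gives the required bound for clear vertices. Lemma 5 shows that the family is traceable. ∎
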